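# OPTIMAL RATES FOR LOCATING AN OSCILLATING SINGULARITY IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the position $x_0$ of the only singularity of a signal observed in Gaussian white noise of level $\sigma/\sqrt n$. The wavelet method of Bigot (2005) requires this singularity to be nonoscillating, and we remove that restriction. We assume that the $r$th derivative grows no faster than that of the chirp $|x-x_0|^\alpha\sin(|x-x_0|^{-\beta})$, with $0\le\alpha<r(1+\beta)$. We also assume that, at each small scale $s$, at least of the order of $s^{-\nu}$ wavelet coefficients are as large as those of the chirp, up to a power of $|\log s|$. We determine the minimax rate in probability, logarithmic factors included. The lower bound requires the constant in the derivative bound to be large enough and the coarsest constrained scale to be small enough. One estimator, which uses only $r$ and the noise level, attains the rate for all values of the exponents. The rate has a phase transition at an explicit value of $\nu$, above which a power of $n$ is gained. In particular, chirps with $\beta>0$ are located at the rate $n^{-1/(2\alpha+1+\beta/2)}$.

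**Mathematics Subject Classification.** 62G05, 62G20, 62C20, 42C40.

## 1. Introduction

The points where a signal fails to be smooth are among its most informative features, and they usually have to be found from noisy data. At a jump or a cusp, the large wavelet coefficients of scale $s$ lie within a distance of order $s$ from the singular point. Oscillating singularities, such as that of $\sin(1/x)$, behave differently. Their large coefficients lie much farther away, and there can be many of them at each scale. The deterministic theory of these singularities is well developed: see Mallat and Hwang [22], Jaffard and Meyer [17], Arneodo *et al.* [4] and, for lacunary examples, Jaffard *et al.* [16].

The statistical theory has concentrated on jumps and cusps. Korostelev [19] found the optimal rate $n^{-1}$ for a jump. Wavelet procedures were proposed by Wang [25], Antoniadis and Gijbels [2] and Raimondo [24], who obtained the rate $n^{-1/(2\alpha+1)}$ for sharp change points of order $\alpha$. Faster rates are possible when the singular part has a known shape and the remainder is smoother. This was shown by Neumann [23] and by Goldenshluger *et al.* [11–13], who also treat adaptation; for parametric cusps see Chernoyarov *et al.* [8].

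The closest work to ours is Bigot [5], where no shape is prescribed. The signal is assumed to satisfy $|f^{(r)}(x)|\le B_2|x-x_0|^{\alpha-r}$ and to have a line of large wavelet maxima in the cone of influence of $x_0$. Thresholding then locates $x_0$ at the rate $(\log n/n)^{\epsilon/(2\alpha+1)}$, with $\epsilon<1$, multiplied by a small positive power of $n$. Oscillating singularities are explicitly excluded, and no lower bound is given. To our knowledge, minimax rates for locating an oscillating singularity of unknown shape have not been published.

We relax both assumptions of [5]. An exponent $\beta\ge0$ measures the speed of the oscillations. An exponent $0\le\nu\le\bar\nu=\beta/(1+\beta)$ measures the number of large coefficients, which need not lie in the cone or form lines. We construct one estimator for all these classes, and prove a matching lower bound under two conditions on the constants of the class. When $\beta>0$ and the size of the coefficients has no logarithmic correction, the rates are as follows.

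| Number of large coefficients | Rate |
|---|---|
| $0\le\nu<\nu_c$ | $(\log n/n)^{1/(2\alpha+\beta+1)}$ |
| $\nu=\nu_c$ | $(\log\log n/n)^{1/(2\alpha+\beta+1)}$ |
| $\nu_c<\nu<\bar\nu$ | $(\sqrt{\log n}/n)^{\zeta}$, with $\zeta>1/(2\alpha+\beta+1)$ |
| $\nu=\bar\nu$ | $n^{-1/(2\alpha+1+\beta/2)}$ |

The numbers $\nu_c$ and $\zeta$ are given in (3.7). In the last two rows the estimator draws its precision from coefficients that may each be far below the noise level. The setting of [5] is contained in the case $\beta=\nu=0$, where our bound improves that of [5] by a power of $n$.

Several of our tools are borrowed. The estimation of even norms by polynomials, and lower bounds based on priors with matching moments, come from Lepski, Nemirovski and Spokoiny [21], Ingster [14] and Cai and Low [7]. Kania *et al.* [18] give a recent treatment of the associated "tolerant" tests. Our calibration of many local tests is in the spirit of Dümbgen and Spokoiny [10], and the nested choice of intervals is related to Lepski's method [20]. The second moment calculation for a path hidden in a tree is that of Arias-Castro *et al.* [3].

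Section 2 contains the deterministic background. Section 3 defines the classes and the estimator, and states the main results. Section 4 discusses particular cases, and Section 5 lists related problems. The proofs are in the appendix.

## 2. Wavelets and oscillating singularities

### 2.1. The continuous wavelet transform of a chirp

Fix an integer $r\ge1$. Let $\psi$ be a real $C^2$ function supported in $[-w,w]$, $w\ge1$, such that $\int v^j\psi(v)\,dv=0$ for $0\le j<r$ and $\int v^r\psi(v)\,dv\ne0$. For $f\in L^2([0,1])$ and $x\in[ws,1-ws]$, put
$$W_s(f)(x)=\frac1{\sqrt s}\int_0^1 f(v)\,\psi\Big(\frac{v-x}{s}\Big)dv .$$
For $\beta\ge0$ and $0\le\alpha<r(1+\beta)$ we write
$$h=\frac{\alpha}{1+\beta},\qquad \kappa=r(1+\beta)-\alpha>0,\qquad \bar\nu=\frac{\beta}{1+\beta}.$$
The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Points are *$s$-separated* if their mutual distances are at least $s$. The next statement is a form of the classical ridge behaviour of chirps [17, 22].

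**Proposition 2.1.** *Let $\beta>0$, $x_0\in\,]0,1[$, $g\in C^r([0,1])$ and $f(x)=g(x)+|x-x_0|^\alpha\sin(|x-x_0|^{-\beta})$. Then $|f^{(r)}(x)|\le C|x-x_0|^{-\kappa}$ for $x\ne x_0$. For all small $s$, there are at least $cs^{-\bar\nu}$ $s$-separated points at which $|W_s(f)|\ge cs^{h+1/2}$.*

### 2.2. Local Legendre coefficients

Large values of $W_s(f)$ may occur at arbitrary positions. To capture them on fixed grids we use piecewise Legendre polynomials, as in the multiwavelet bases of Alpert [1].

For $u\in\{1,\frac12,\frac14,\dots\}$ and $\iota\in\{0,\frac12\}$, let $\mathcal G(u,\iota)$ be the set of intervals $[(i+\iota)u,(i+\iota+1)u]\subset[0,1]$, $i\in\mathbb Z$. We call these intervals *cells*. Each subinterval of $[0,1]$ of length at most $u/2$ lies in a cell of length $u$. Let $P_{J,k}$ be the Legendre polynomial of degree $k$ on the cell $J$, normalized in $L^2(J)$ and extended by zero.

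**Proposition 2.2.** *Let $J$ be a cell and $f\in L^2([0,1])$.*

*(i) If $f$ is $C^r$ on $J$ with $|f^{(r)}|\le L$, then $|\langle f,P_{J,k}\rangle|\le L|J|^{r+1/2}$ for all $k\ge r$.*

*(ii) If $[x-ws,x+ws]\subset J$ and $|J|\le8ws$, then $|W_s(f)(x)|\le C\sum_{k\ge r}k^{-2}|\langle f,P_{J,k}\rangle|$, where $C$ depends only on $\psi$ and $w$.*

## 3. Estimating the position of a singularity from noisy data

### 3.1. The white noise model

We observe
$$Y(dx)=f(x)\,dx+\tau B(dx),\quad x\in[0,1],\qquad \tau=\sigma/\sqrt n, \tag{3.1}$$
where $B$ is a standard Brownian motion and $\sigma$ is known. The variables $y_{J,k}=\tau^{-1}\int P_{J,k}\,dY$ are normal, with mean $a_{J,k}=\tau^{-1}\langle f,P_{J,k}\rangle$ and variance one. They are independent when $J$ runs through one grid $\mathcal G(u,\iota)$.

### 3.2. Isolated singularities with oscillations

In addition to $\alpha$ and $\beta$, fix $\gamma\le0$, $0\le\nu\le\bar\nu$, $0<B_0\le1$, $B_1,B_2>0$ and $0<s_0<1$. Let $\mathcal F$ be the class of $f\in L^2([0,1])$ that satisfy the two following conditions for some $x_0\in[0,1]$.

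**Assumption 3.1.** *$f$ is $C^r$ on $[0,1]\setminus\{x_0\}$, and on this set*
$$|f^{(r)}(x)|\le B_2|x-x_0|^{-\kappa}.$$

**Assumption 3.2.** *For each $s\le s_0$, there are at least $B_0s^{-\nu}$ $s$-separated points $x\in[ws,1-ws]$ at which*
$$|W_s(f)(x)|\ge B_1s^{h+1/2}|\log s|^\gamma .$$

Assumptions 3.2 and 3.3 of [5] imply these conditions with $\beta=\nu=0$ and $s_0$ small. By Proposition 2.1, chirps satisfy them with $\nu=\bar\nu$ and $\gamma=0$. Put
$$\mu(s)=s^{h+1/2}|\log s|^\gamma,\qquad K(s)=s^{-\nu},\qquad D(s)=\Big(\frac{s^{r+1/2}}{\mu(s)}\Big)^{1/\kappa}=s^{\frac1{1+\beta}}|\log s|^{|\gamma|/\kappa},$$
$$N(s)=D(s)/s,\qquad p(s)=K(s)/N(s),\qquad \Lambda(s)=\log(e/p(s)). \tag{3.2}$$
We use these functions on $]0,\bar s]$, where $\bar s\le1/e$ is chosen so that $s^{-1/(2+2\beta)}D(s)$ is increasing there. On this interval $1\le K\le N$, and $p$ is nondecreasing.

If $|x-x_0|\ge2ws$, Taylor's formula and Assumption 3.1 give $|W_s(f)(x)|\le Cs^{r+1/2}|x-x_0|^{-\kappa}$. Hence the points of Assumption 3.2 satisfy
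$$|x-x_0|\le CD(s). \tag{3.3}$$
In particular, $f$ determines $x_0$. Up to constants, $N(s)$ is the number of positions available to the large coefficients, and at least a fraction $p(s)$ of them is occupied.

### 3.3. The rate of convergence

For $s\le\bar s$ and even $m\ge2$, define
$$d(s,m)=D(s)\,p(s)^{-1/(m\kappa)},\qquad Q(s,m)=\frac{\mu(s)}{\sqrt m}\Big(\frac{K(s)p(s)}{\Lambda(s)}\Big)^{1/(2m)}, \tag{3.4}$$
$$\rho(\tau)=\inf\{d(s,m):\ s\le\bar s,\ m\ge2\text{ even},\ Q(s,m)\ge\tau\}. \tag{3.5}$$
Informally, $Q(s,m)\ge\tau$ says that the $\ell^m$ norm of the coefficients of scale $s$ can be detected. Equal coefficients filling all $N(s)$ positions can have the same norm, and Assumption 3.1 allows them up to a distance of order $d(s,m)$ from $x_0$. A small $m$ may therefore reach finer scales, but it says less about the position.

For $T\ge1$ and $Ts\le\bar s$, the definitions give
$$d(Ts,m)\le T\,d(s,m),\qquad \big[\mu\,(Kp)^{1/(2m)}\big](Ts)\ge T^{1/4}\big[\mu\,(Kp)^{1/(2m)}\big](s). \tag{3.6}$$
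In particular $Q(\cdot,m)$ is increasing. To evaluate (3.5), set
$$\omega=\frac{2r+1}{r-h},\qquad \nu_c=\bar\nu\,\frac{r+h+1}{2r+1},\qquad \zeta=\frac{2(r-h)-(\bar\nu-\nu)}{\kappa\,(4h+2+\bar\nu-2\nu)}, \tag{3.7}$$
and $\xi=\zeta\big(2+\frac1{2\kappa}\big)+\frac1\kappa+\frac1{2\kappa^2}$. Let
$$\lambda_n=1+(\nu_c-\nu)\log n+(\beta+|\gamma|)\log\log n,\qquad \Lambda_n=1+(\bar\nu-\nu)\log n+|\gamma|\log\log n,$$
$$\rho_n=\begin{cases}\big(\lambda_n(\log n)^{|\gamma|\omega}/n\big)^{1/(2\alpha+\beta+1)}&\text{if }\nu\le\nu_c,\\[4pt] \big(\sqrt{\Lambda_n}/n\big)^{\zeta}(\log n)^{|\gamma|\xi}&\text{if }\nu>\nu_c.\end{cases} \tag{3.8}$$

**Proposition 3.1.** *For each fixed $\sigma>0$, $\rho(\sigma/\sqrt n)\asymp\rho_n$ as $n\to\infty$. If $\nu>\nu_c$, then $\zeta>1/(2\alpha+\beta+1)$.*

### 3.4. Estimation when the exponents are unknown

Let $H_m$ be the monic Hermite polynomial of degree $m$ for the standard normal law. We need a deviation bound whose constant does not depend on $m$.

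**Proposition 3.2.** *There is an absolute constant $c_0$ with the following property. Let $y$ be a normal vector of dimension at most $M$, $M\ge1$, with mean $a$ and identity covariance. For even $m\ge2$ and $q\ge1$, put*
$$S=\Big(\sum_iH_m(y_i)\Big)_+^{1/m},\qquad R=\sqrt m\,(qM)^{1/(2m)}+\sqrt q .$$
*With probability at least $1-8e^{-q}$, both $S\le c_0(\|a\|_m+R)$ and $\|a\|_m\le c_0(S+R)$.*

A *block* is a list $b=(I,u,\iota,k,m)$, where $I$ is a cell, $\mathcal G(u,\iota)$ is a grid with $u\le|I|$, $k\ge r$, and $m\ge2$ is even. With $M=|I|/u$, put
$$R_b(q)=\sqrt m\,(qM)^{1/(2m)}+\sqrt q,\qquad V_b(L)=M^{1/m}Lu^{r+1/2}/\tau .$$
For a dyadic interval $U\in\mathcal G(\ell,0)$, let $\mathcal J(b,U)$ be the set of $J\in\mathcal G(u,\iota)$ such that $J\subset I$ and $\operatorname{dist}(J,U)\ge\ell$. Define
$$S(b,U)=\Big(\sum_{J\in\mathcal J(b,U)}H_m(y_{J,k})\Big)_+^{1/m},$$
$$\operatorname{pen}(b,U,L)=m+2\log k+2\log\frac{\operatorname{diam}(I\cup U)^2}{|I|\,\ell}+\Big|\log\frac{V_b(L)}{M^{1/(2m)}}\Big| . \tag{3.9}$$
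The evidence against the hypothesis that $|f^{(r)}|\le L$ outside the $\ell$-neighbourhood of $U$ is measured by
$$Z(U,L)=\sup\Big\{t\ge0:\ S(b,U)>c_0\big[V_b(L)+R_b(\operatorname{pen}(b,U,L)+t)\big]\text{ for some }b\Big\},$$
with $\sup\emptyset=0$. The *levels* at length $\ell$ are the numbers $e^i\tau\ell^{-r-1/2}$, $i=0,1,\dots$, and the score of $U$ is
$$\Sigma(U)=\inf\{\log L+Z(U,L):\ L\text{ a level}\}. \tag{3.10}$$
A low score indicates that the roughest part of the signal is close to $U$. The estimator is defined as follows:

- start from $U_0=[0,1]$;
- for $j\ge1$, let $U_j$ be the leftmost minimizer of $\Sigma$ among the $U\in\mathcal G(2^{-j},0)$ with $\operatorname{dist}(U,U_{j-1})\le4\cdot2^{-j}$;
- let $\hat x_n$ be the limit of the midpoints of the $U_j$.

The limit exists because the midpoint moves by at most $6\cdot2^{-j}$ at step $j$. The construction uses only $r$ and $\tau$. It does not use $\psi$ or any other parameter of $\mathcal F$.

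**Theorem 3.3.** *For every class $\mathcal F$ of Section 3.2, there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $t\ge1$,*
$$\sup_{f\in\mathcal F}\mathbb P_f\big(|\hat x_n-x_0|>t\rho_n\big)\le Ct^{-\kappa/4}.$$

### 3.5. Optimality of the rate

**Theorem 3.4.** *There are $s_*,B_*>0$, depending only on $\psi,w,\alpha,\beta,\gamma$, such that the following holds if $s_0\le s_*$ and $B_2\ge B_*B_1$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde x}\ \sup_{f\in\mathcal F}\mathbb P_f\big(|\tilde x-x_0|\ge c\rho_n\big)\ge1-\varepsilon,$$
*where the infimum is over all estimators.*

Under these two conditions, $\rho_n$ is therefore the minimax rate in probability. Not knowing $(\alpha,\beta,\gamma,\nu)$ costs only a constant factor.

## 4. Some particular cases

### 4.1. Chirps

For $\nu=\bar\nu>0$ and $\gamma=0$, we have $\Lambda_n=1$ and $\zeta=1/(2\alpha+1+\beta/2)$. Every function of Proposition 2.1 thus satisfies
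$$|\hat x_n-x_0|=\mathcal O_p\big(n^{-1/(2\alpha+1+\beta/2)}\big).$$
For $\sin(1/|x-x_0|)$ the rate is $n^{-2/3}$. By comparison, at the scale where $\mu(s)$ equals the universal threshold $\tau\sqrt{2\log n}$, the distance $D(s)$ is of order $(\log n/n)^{1/2}$. Optimality refers here to the nonparametric class $\mathcal F$, and not to a chirp of known shape.

### 4.2. The transition

For detecting $K$ nonzero means among $N$, the boundary between the sparse and dense regimes is $K=\sqrt N$ (see [9, 15]). Here that would give $\nu=\bar\nu/2$. For the position, the boundary is $\nu_c$, which is strictly larger when $\beta>0$. Between these two values, sums of squares detect finer scales than single coefficients do, but this does not improve the rate.

For $\beta>0$, the proof of Proposition 3.1 shows that a rate-optimal degree $m$ is of order $\log n$ below $\nu_c$, of order $\log\log n$ at $\nu_c$, and equal to $2$ above $\nu_c$.

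### 4.3. Nonoscillating singularities

Under the assumptions of [5], Theorem 3.3 gives the rate $n^{-1/(2\alpha+1)}$ if $\gamma=0$. If $\gamma<0$, it gives
$$\Big(n^{-1}(\log n)^{|\gamma|(2r+1)/(r-\alpha)}\log\log n\Big)^{1/(2\alpha+1)}.$$
The loss of a power of $n$ in [5, Section 3.4] disappears, and so does the further factor paid there when $\alpha$ is unknown.

## 5. Related problems

Theorem 3.4 concerns $\mathcal F$, which imposes no connected maxima line. We do not claim it for subclasses that impose one. The estimator involves countably many blocks, and we have not studied its numerical implementation. The results are proved only in the model (3.1). The relevant scales can be finer than $1/n$, as they are for $\sin(1/x)$, so regression on $n$ equispaced points needs a separate study. We have also not treated several singularities, or the convergence of the modes of the structural intensity, which is left open in [5].

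## Appendix

**Proof of Proposition 2.1.** The derivative bound follows from Leibniz's rule. Let $D=s^{1/(1+\beta)}$ and $x=x_0+tD$, with $t$ in a compact subset of $]0,\infty[$. Uniformly for $|v|\le w$,
$$(tD+sv)^{-\beta}=(tD)^{-\beta}-\beta t^{-\beta-1}v+O(s/D),\qquad (tD+sv)^\alpha=t^\alpha s^h(1+O(s/D)).$$
Also $W_s(g)=O(s^{r+1/2})$ and $h<r$. With $\hat\psi(\lambda)=\int e^{-i\lambda v}\psi(v)\,dv$, we obtain
$$W_s(f)(x)=s^{h+1/2}\Big[t^\alpha\operatorname{Im}\big(e^{i(tD)^{-\beta}}\hat\psi(\beta t^{-\beta-1})\big)+o(1)\Big].$$
Choose a compact interval of values of $t$ on which $\hat\psi(\beta t^{-\beta-1})\ne0$. The argument of the complex number above has an $x$-derivative of exact order $1/s$. It therefore equals $\pi/2$ modulo $\pi$ at $\asymp D/s=s^{-\bar\nu}$ points, with spacings $\asymp s$. A fixed fraction of these points is $s$-separated. $\square$

**Proof of Proposition 2.2.** For (i), subtract from $f$ a Taylor polynomial of degree $r-1$ and use the Cauchy–Schwarz inequality.

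For (ii), map $L^2(J)$ isometrically onto $L^2([-1,1])$ by an affine change of variable. The wavelet becomes a function $\tilde\psi$ with bounded $C^2$ norm, orthogonal to the normalized Legendre polynomials $P_k$ with $k<r$. Since $((1-t^2)P_k')'=-k(k+1)P_k$, two integrations by parts give
$$|\langle\tilde\psi,P_k\rangle|\le\frac{\|((1-t^2)\tilde\psi')'\|_2}{k(k+1)} .$$
Parseval's identity completes the proof. $\square$

**Proof of Proposition 3.1.** Let $a=2\alpha+\beta+1$. Then $\omega=2+a/\kappa$, $\nu_c=\bar\nu(1-1/\omega)$ and $D(s)^a=\mu(s)^2|\log s|^{|\gamma|\omega}$. From (3.4),
$$d(s,m)^a=Q(s,m)^2\,|\log s|^{|\gamma|\omega}\,m\,G(s)^{1/m}, \tag{A.1}$$
where
$$G(s)=\frac{\Lambda(s)}{N(s)p(s)^\omega}=\Lambda(s)\,s^{\omega(\nu-\nu_c)}|\log s|^{|\gamma|(\omega-1)/\kappa}.$$
Moreover $s^C/\sqrt m\le Q(s,m)\le s^{1/4}$. Hence, for $m=O(\log n)$, the equation $Q(s,m)=\tau$ has a solution $s_m$, and $|\log s_m|\asymp\log n$. Any pair allowed in (3.5) satisfies $\tau^4\le s\le d(s,m)$, and $\rho_n\le n^{-c}$. To bound $\rho(\tau)$ from below, we may therefore assume that $|\log s|\asymp\log n$. For such $s$ we have $\Lambda(s)\asymp\Lambda_n$.

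Suppose that $\nu\le\nu_c$. Then $G(s)\ge1$ and $\log(eG(s))\asymp\lambda_n$. For every $m$,
$$mG^{1/m}\ge m+\log G\ge c\lambda_n .$$
For an even $m\asymp\lambda_n$ we have $mG(s_m)^{1/m}\le C\lambda_n$. The result follows from (A.1).

Suppose that $\nu>\nu_c$. Then $\nu>\bar\nu/2$, so $Kp/\Lambda\ge1$ and $G\le1$ at small scales. If $Q(s,m)\ge\tau$, then $Q(s,2)\ge Q(s,m)\ge\tau$, and so $s\ge s_2$. It follows that
$$mG(s)^{1/m}\ge2G(s)^{1/2}\ge cG(s_2)^{1/2}.$$
By (A.1), $\rho(\tau)\asymp d(s_2,2)$. Now $Q(s_2,2)=\tau$ gives
$$s_2^{\,4h+2+\bar\nu-2\nu}\asymp n^{-2}\Lambda_n(\log n)^{|\gamma|(4+1/\kappa)},$$
while
$$d(s_2,2)\asymp s_2^{\,(2(r-h)-(\bar\nu-\nu))/(2\kappa)}(\log n)^{|\gamma|(1/\kappa+1/(2\kappa^2))}.$$
This is (3.8). Finally $G(s_2)\le n^{-c}$, so (A.1) shows that $\zeta>1/a$. $\square$

**Proof of Proposition 3.2.** We use two standard facts about a standard normal vector $z$ (see [6, Theorems 3.20 and 5.6]):

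- for $C^1$ functions $F$, $\operatorname{Var}F(z)\le\mathbb E\|\nabla F(z)\|_2^2$;
- for $\Gamma$-Lipschitz functions $F$, $\mathbb P(F(z)-\mathbb EF(z)>\Gamma t)\le e^{-t^2/2}$.

If $z_1$ is standard normal, then $H_m(x)=\mathbb E(x+iz_1)^m$, $\mathbb EH_m(x+z_1)=x^m$ and $(\mathbb E|z_1|^j)^{1/j}\le\sqrt j$ for integers $j\ge1$. Thus $H_m'=mH_{m-1}$ and $|H_{m-1}(x)|\le(|x|+\sqrt m)^{m-1}$. The zeros of $H_m$ are real and lie in $[-2\sqrt m,2\sqrt m]$. Hence $H_m(x)\ge(|x|-2\sqrt m)^m$ outside this interval.

Write $y=a+z$, $F(z)=\sum_iH_m(a_i+z_i)$, $A=\|a\|_m$ and $v=2m-2\ge m$. The convex set $\{\|z\|_v\le\sqrt v\,M^{1/v}+2\sqrt q\}$ has probability at least $1-e^{-2q}$. On this set,
$$\|\nabla F\|_2\le\Gamma:=m\big(\|a\|_v+2\sqrt v\,M^{1/v}+2\sqrt q\big)^{m-1}.$$
Let $\tilde F$ be a $\Gamma$-Lipschitz extension of the restriction of $F$ to this set. Then
$$\mathbb P(|F-\mathbb E\tilde F|>2\Gamma\sqrt q)\le3e^{-2q}<1/2 .$$
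Minkowski's inequality gives $\operatorname{Var}F\le\Gamma^2$, so $\mathbb P(|F-A^m|>2\Gamma)\le1/4$. The two bounds imply $|A^m-\mathbb E\tilde F|\le4\Gamma\sqrt q$. Therefore, with probability at least $1-3e^{-2q}$,
$$|F-A^m|\le6\Gamma\sqrt q\le C_*^m\big(\sqrt q\,\|a\|_v^{m-1}+R^m\big), \tag{A.2}$$
where $C_*\ge1$ is absolute. Since $\|a\|_v\le A$ and $\sqrt q\le R$, this proves the first inequality.

For the second we may assume $A\ge c_0R$. Let $\delta=(4C_*)^{-2}$. At most $\delta^{-m}$ coordinates satisfy $|a_i|>\delta A$. With probability at least $1-2e^{-q}$, all of them have $|z_i|\le(2q+2m\log(1/\delta))^{1/2}$. Since $\sqrt m+\sqrt q\le A/c_0$, a large enough $c_0$ then ensures $|z_i|+2\sqrt m\le|a_i|/2$. Hence $H_m(y_i)\ge(a_i/2)^m$ for these coordinates.

The vector $a'$ of the other coordinates satisfies $\|a'\|_v^{m-1}\le\delta^{m/2-1}A^{m-1}$. Apply (A.2) to it and take $c_0\ge1/\delta$. Outside a further event of probability at most $3e^{-2q}$,
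$$F\ge A^m\big(2^{-m}-C_*^m\delta^{m/2-1}/c_0-(C_*/c_0)^m\big)\ge A^m(2^{-m}-2\cdot4^{-m})\ge(A/4)^m .$$
Thus $A\le4S$. $\square$

**Proof of Theorem 3.3.** Constants may depend on $\mathcal F$ and $\sigma$, but not on $f$, $n$, $m$ or $\ell$. Throughout, $n$ is large. Fix $(s,m)$ with $Q(s,m)\ge\tau$ and $d:=d(s,m)\le2\rho(\tau)$, and write $\Lambda=\Lambda(s)$. Since $\tau^4\le s\le d$, Proposition 3.1 gives $|\log s|\asymp\log n$. For a dyadic length $\ell\in[d,1]$, put
$$X=\ell/d,\qquad \Sigma_\ell=\log\big(\ell^{-\kappa}X^{\kappa/4}\big).$$
We show that $\Sigma_\ell$ separates the scores of well placed and badly placed intervals.

**Lemma 1.** *If $x_0\in U\in\mathcal G(\ell,0)$, then $\mathbb P_f(\Sigma(U)\ge\Sigma_\ell)\le CX^{-\kappa/4}$.*

*Proof.* We first check that $\sum_be^{-\operatorname{pen}(b,U,L)}\le C$ for every $L>0$. For fixed $I$ and $m$, doubling $u$ multiplies $M^{-1/(2m)}V_b(L)$ by at least $2$. The last term of (3.9) therefore contributes a bounded sum over $u$. Next, summing over the cells of a given length $\lambda$,
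$$\sum_{|I|=\lambda}\frac{\lambda^2\ell^2}{\operatorname{diam}(I\cup U)^4}\le C\min(\lambda/\ell,\ell/\lambda),$$
which is summable over dyadic $\lambda$. The sums over $\iota$, $k$ and $m$ converge.

We also have $\tau\le\ell^{r+1/2-\kappa}$. This is clear if the exponent is nonpositive. Otherwise,
$$\ell^{r+1/2-\kappa}\ge D(s)^{r+1/2-\kappa}=N(s)^{r+1/2}\mu(s)\ge Q(s,m)\ge\tau .$$
Hence the smallest level $L_0\ge B_2\ell^{-\kappa}$ satisfies $L_0\le C\ell^{-\kappa}$.

On every cell of $\mathcal J(b,U)$ we have $|f^{(r)}|\le L_0$. By Proposition 2.2(i), the norm estimated by $S(b,U)$ is at most $V_b(L_0)$. Proposition 3.2 and a union bound give $\mathbb P_f(Z(U,L_0)>t)\le Ce^{-t}$ for $t\ge0$. Since $\Sigma(U)\le\log L_0+Z(U,L_0)$, the lemma follows. $\square$

**Lemma 2.** *There is a constant $X_0$ such that, if $X\ge X_0$, $U\in\mathcal G(\ell,0)$ and $2\ell<\operatorname{dist}(x_0,U)\le10\ell$, then $\mathbb P_f(\Sigma(U)<\Sigma_\ell)\le C\exp(-X^{1/8})$.*

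*Proof.* Write a level as $L=\ell^{-\kappa}e^{-y}$, and put $t=y+\frac\kappa4\log X$. It suffices to show that, with the stated probability, $Z(U,L)\ge t$ for all levels with $t>0$.

*Step 1: a scale for each level.* By the definition of the levels,
$$y\le\log(\ell^{r+1/2-\kappa}/\tau)\le C_1|\log s| .$$
Let $c_1=\min\{1/(2\kappa),1/(2C_1)\}$. Choose $C_2$ such that $c_1C_2(1-\nu)\ge2+1/\kappa$. Define a power of two $T$ as follows.

- Case (a): if $y\le C_2(\Lambda+\log X)$, take $X^{1/2}\le T<2X^{1/2}$.
- Case (b): otherwise, take $e^{c_1y}\le T<2e^{c_1y}$.

By enlarging $C_2$ we ensure that case (b) occurs only if $\nu>0$. Indeed, if $\nu=0<\beta$, then $\Lambda\ge\bar\nu|\log s|$. If $\nu=\beta=0$, Proposition 3.1 gives
$$y\le(\alpha+\tfrac12)\log X+\log(d^{\alpha+1/2}/\tau)\le C(\log X+1+|\gamma|\log\log n)\le C(\log X+\Lambda).$$

Put $s'=Ts$. Since $X\le1/s$, both cases give $s'\le2\sqrt s$, which tends to zero. Using (3.6), they also give
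$$T\ge X^{1/2},\qquad |y|+\log X\le C(\Lambda+\log T),\qquad L\,d(s',m)^\kappa\le e^{-y}(T/X)^\kappa\le2^\kappa X^{-\kappa/4}. \tag{A.3}$$

*Step 2: a block for each scale.* Let $u$ be dyadic with $4ws'\le u<8ws'$. To each point of Assumption 3.2 at scale $s'$, attach a cell of length $u$ that contains its $ws'$-neighbourhood. A cell is used at most $8w+1$ times, so we obtain at least $cK(s')$ cells. By (3.3), they lie within $CD(s')$ of $x_0$.

At least half of these cells are at distance $\ge\ell$ from $U$, if $X_0$ and $n$ are large. In case (a) all of them are, because $D(s')\le Td\le2\ell X^{-1/2}$. In case (b) at most $C(1+\ell/s')$ cells are closer than $\ell$ to $U$. This is a small fraction of $K(s')$, because $K(s')\to\infty$ and
$$\frac{\ell}{s'K(s')}=X\,p(s)^{-1-1/(m\kappa)}\,T^{\nu-1}\le Xe^{(1+1/\kappa)\Lambda}T^{\nu-1}\le\frac1X .$$

Choose a grid $\mathcal G(u,\iota)$ containing at least half of the cells so retained. Choose a cell $I$ that contains them and $x_0$, with $|I|\asymp D(s')$. Then $M=|I|/u\asymp N(s')$. Let $A_k$ be the $\ell^m$ norm of the $a_{J,k}$ over all $J\in\mathcal G(u,\iota)$ with $J\subset I$ and $\operatorname{dist}(J,U)\ge\ell$. Proposition 2.2(ii) and Minkowski's inequality give
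$$\sum_{k\ge r}k^{-2}A_k\ge cK(s')^{1/m}\mu(s')/\tau .$$
Put
$$\mathcal N=\sqrt m\,(\Lambda N(s'))^{1/(2m)},\qquad E=\frac{K(s')^{1/m}\mu(s')}{\tau\,\mathcal N}.$$
By (3.6), $E\ge T^{1/4}Q(s,m)/\tau\ge T^{1/4}$. Since $\sum k^{-3/2}<\infty$, there is $k\ge r$ such that
$$A:=A_k\ge c\sqrt k\,E\,\mathcal N. \tag{A.4}$$
The block $b=(I,u,\iota,k,m)$ is deterministic, and it depends on $L$ only through $T$.

*Step 3: the threshold is small compared with $A$.* Since $(s')^{r+1/2}=\mu(s')D(s')^\kappa$, we have
$$V_b(L)\asymp E\,\mathcal N\,L\,d(s',m)^\kappa\le CX^{-\kappa/4}A. \tag{A.5}$$
To bound the penalty, note that $\operatorname{diam}(I\cup U)\le|I|+11\ell$ and
$$X^{-1}e^{-\Lambda/\kappa}\le D(s')/\ell\le d(s',m)/\ell\le T .$$
Note also that, by (A.5),
$$M^{-1/(2m)}V_b(L)\asymp E\sqrt m\,\Lambda^{1/(2m)}e^{-y}\big(d(s',m)/\ell\big)^\kappa .$$
We may assume $E\ge e$, and we know that $\log T\le4\log E$. With (A.3), these bounds yield
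$$\operatorname{pen}(b,U,L)+t\le C(m+\Lambda+\log k+\log E)\le C(m+\Lambda)\,k\log E .$$

Next, $\Lambda\le\log(eN(s))\le\log(eTN(s'))$ and $\mathcal N^2\ge m+\log N(s')$. Hence $m+\Lambda\le C\mathcal N^2\log E$. Since also $m+\Lambda\le2m\Lambda$, we get $R_b(m+\Lambda)\le C\mathcal N\sqrt{\log E}$. For $\lambda\ge1$ we have $R_b(\lambda q)\le\sqrt\lambda\,R_b(q)$. Therefore, by (A.4),
$$R_b(\operatorname{pen}(b,U,L)+t)\le C\sqrt k\,\mathcal N\log E\le CA\,\frac{\log E}{E},\qquad R_b(E)\le C\sqrt E\,\mathcal N\le\frac{CA}{\sqrt E}. \tag{A.6}$$

*Step 4: conclusion.* By Proposition 3.2, the event $S(b,U)\ge A/c_0-R_b(E)$ has probability at least $1-8\exp(-T^{1/4})$. Recall that $E\ge X^{1/8}$. If $X_0$ is large, (A.5) and (A.6) show that, on this event,
$$S(b,U)\ge\frac{A}{2c_0}>c_0\big[V_b(L)+R_b(\operatorname{pen}(b,U,L)+t)\big].$$
Hence $Z(U,L)\ge t$ for every level associated with $T$. Summing the exceptional probabilities over the powers of two $T\ge X^{1/2}$ proves the lemma. $\square$

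Call step $j$ *correct* if $\operatorname{dist}(x_0,U_j)\le2\cdot2^{-j}$. Step $0$ is correct. Suppose that step $j-1$ is correct, and let $\ell=2^{-j}$. Then a dyadic interval containing $x_0$ is a candidate at step $j$, and all candidates are at distance at most $10\ell$ from $x_0$. There is a bounded number of such dyadic intervals. By Lemmas 1 and 2, for $\ell\ge X_0d$, the probability that step $j$ is the first incorrect step is at most $C(\ell/d)^{-\kappa/4}$.

Let $X_0\le t\le1/d$, and let $j$ be the largest integer with $2^{-j}\ge td$. Summing a geometric series, we find that step $j$ is correct with probability at least $1-Ct^{-\kappa/4}$. In that case $|\hat x_n-x_0|\le9\cdot2^{-j}\le18td$. For other values of $t\ge1$, the bound $\mathbb P_f(|\hat x_n-x_0|>18td)\le Ct^{-\kappa/4}$ is trivial. Since $d\le C\rho_n$, the theorem follows. $\square$

**Proof of Theorem 3.4.** We begin with a moment matching lemma of the kind used in [7, 14, 21]. Let $\varphi$ be the standard normal density, and let $\chi^2(g_1,g_0)=\int(g_1-g_0)^2/g_0$.

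**Lemma 3.** *Let $m\ge2$ be even, $z>0$, $0<\theta\le1$ and $0<p'\le(\theta/(2e))^{m-2}$. There are probability measures $\pi_0$ on $[-\theta z,\theta z]$ and $\pi_1$ on $[-z,z]$ such that $\pi_1(\{-z,z\})\ge p'$ and*
$$\chi^2(\pi_1*\varphi,\pi_0*\varphi)\le2p'^2\sum_{k\ge m,\ k\text{ even}}(5ez^2/k)^k .$$
*If $m=2$, then $\pi_0=\delta_0$.*

*Proof.* Let $q=m-2$ and $t_i=i\theta z/q$ for $0\le i\le q$, with $t_0=0$ if $q=0$. Lagrange's formula reads $P(z)=\sum_i\lambda_iP(t_i)$ for $\deg P\le q$. Here $\sum\lambda_i=1$ and
$$\sum_i|\lambda_i|\le\sum_i\frac{(q/\theta)^q}{i!\,(q-i)!}\le(2e/\theta)^q .$$
The measures $p'\sum\lambda_i^+\delta_{t_i}$ and $p'(\delta_z+\sum\lambda_i^-\delta_{t_i})$ therefore have the same mass, which is at most one. Add the missing mass at $0$ and symmetrize, to obtain $\pi_0$ and $\pi_1$.

The difference $\Delta_k$ of their $k$th moments vanishes unless $k$ is even and $k\ge m$. In that case, the remainder formula for Lagrange interpolation gives
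$$|\Delta_k|\le p'\binom{k}{q+1}z^k\le p'(2z)^k .$$
By Jensen's inequality and symmetry, $\pi_0*\varphi\ge e^{-z^2/2}\varphi$. Expanding in Hermite polynomials, we obtain
$$\chi^2\le e^{z^2/2}\sum_k\frac{\Delta_k^2}{k!}\le2p'^2\cosh(z^2)\sum_{k\ge m,\ k\text{ even}}\frac{(4z^2)^k}{k!}\le2p'^2\sum_{k\ge m,\ k\text{ even}}\frac{(5z^2)^k}{k!}.$$
Finally, $k!\ge(k/e)^k$. $\square$

We now construct a prior on $\mathcal F$ under which $x_0$ is a random point of a small Cantor set.

*Step 1: packets of bumps.* Take a $C^\infty$ function $g$ with $\|g\|_2=1$, supported in $[-2w,2w]$, and equal to a nonzero multiple of $v^r$ on $[-w,w]$. A *bump* of scale $s$ and centre $x$ is the function $s^{-1/2}g((\cdot-x)/s)$. For $s/2<s'\le s$, its transform $W_{s'}$ at $x$ is a fixed nonzero multiple of $(s'/s)^{r+1/2}$. So there is a constant $A_0$ such that the coefficient $\pm\bar\mu(s)$, with $\bar\mu(s)=A_0B_1\mu(s)$, produces a transform of modulus at least $B_1\mu(s')$ at $x$ for all these $s'$.

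A *packet* of scale $s$ consists of $n_s=\lceil2N(s)\rceil$ bumps in adjacent intervals of length $4ws$. Its length is at most $12wD(s)$. By the choice of $\bar s$, there is $C_3\ge1$ such that one packet of each dyadic scale at most $s$ can be placed in a total length $C_3D(s)$. Fix a dyadic $s_*\le\bar s$ with $C_3D(s_*)\le1/2$, and put
$$B_*=A_0\|g^{(r)}\|_\infty(27C_3)^\kappa .$$
From now on, $s$ runs through the dyadic scales $s\le s_*$.

*Step 2: positions.* The constants $A\ge4$ and $0<\eta<1$ will be chosen in Step 5. Put
$$\rho'=\rho(\eta\tau),\qquad \Delta=(2eA)^{-1/\kappa}\rho' .$$
By Proposition 3.1, $\Delta\asymp\rho_n$. Perform the middle-thirds construction on $[\frac12-\Delta,\frac12]$. At depth $j$ there are $2^j$ intervals of length $3^{-j}\Delta$. Draw $x_0$ from the Cantor set by independent fair choices.

Call $s$ *coarse* if $9C_3D(s)>\Delta$. Place one packet of each coarse scale to the right of $\frac12$, side by side and in increasing order of scale. Give all its bumps the coefficient $\bar\mu(s)$. This packet lies within $10C_3D(s)$ of $x_0$.

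Every other scale has a depth $j=j(s)\ge0$, defined by
$$9C_3D(s)\le3^{-j}\Delta<27C_3D(s).$$
The number of scales of a given depth is bounded by a constant independent of $A$ and $\eta$. In the central ninth of *each* interval of depth $j$, place one packet of each scale of depth $j$, side by side. All packets have disjoint interiors, so the bumps are orthonormal. Call such a packet *active* if its interval contains $x_0$, and *passive* otherwise.

*Step 3: coefficients.* Let $s$ be a scale that is not coarse. If $s<(\eta\tau)^4$, put $m(s)=2$. Otherwise let $m(s)$ be the smallest even $m\ge2$ with $d(s,m)<\rho'$. It exists because $D(s)<\rho'$. We apply Lemma 3 with
$$m=m(s),\qquad z=\bar\mu(s)/\tau,\qquad \theta=(D(s)/\Delta)^\kappa,\qquad p'=\min\{1,Ap(s)\}.$$
Its hypothesis is trivial for $m=2$. For $m\ge4$ it holds because $d(s,m-2)\ge\rho'$ means $p(s)\le(\theta/(2eA))^{m-2}$.

Given $x_0$, the packets receive independent coefficient vectors. A passive packet receives $\tau$ times a vector with law $\pi_0^{\otimes n_s}$. An active packet receives $\tau$ times a vector with law $\pi_1^{\otimes n_s}$, conditioned on having at least $2K(s)$ entries of modulus $z$.

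The conditioning event has probability at least $1-2/A$. It is certain if $p'=1$. Otherwise the number of such entries is binomial with mean at least $2AK(s)$, and Chebyshev's inequality applies.

The resulting function $f$ belongs to $\mathcal F$. It is bounded. Passive packets vanish when $s<(\eta\tau)^4$, so nonzero bumps accumulate only at $x_0$, and $f$ is $C^\infty$ elsewhere. On a coarse or active packet,
$$|f^{(r)}(x)|\le A_0B_1\|g^{(r)}\|_\infty D(s)^{-\kappa},\qquad |x-x_0|\le27C_3D(s).$$
On a passive packet,
$$|f^{(r)}(x)|\le A_0B_1\|g^{(r)}\|_\infty\Delta^{-\kappa},\qquad |x-x_0|\le\Delta .$$
Since $B_2\ge B_*B_1$, Assumption 3.1 holds. For $s/2<s'\le s$, the coarse or active packet of scale $s$ supplies at least $2K(s)\ge B_0K(s')$ suitable points. Hence Assumption 3.2 holds as well.

*Step 4: information in one packet.* For even $k\ge2$, put
$$\Theta_k(s)=K(s)p(s)\,(\mu(s)/\tau)^{2k}k^{-k}=\Lambda(s)\,(Q(s,k)/\tau)^{2k}.$$
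We claim that, with $C_A$ independent of $\eta$ and $n$,
$$\Theta_k(s)\le C_A\,k\,\eta^{2k}\,(j(s)+1)\qquad\text{for even }k\ge m(s). \tag{A.7}$$
If $s<(\eta\tau)^4$, then $\Theta_k(s)\le(s^{1/4}/\tau)^{2k}\le\eta^{2k}$. Otherwise $d(s,k)<\rho'$. By (3.5) this forces $Q(s,k)<\eta\tau$. It also gives
$$\Lambda(s)\le1+k\kappa\log(\rho'/D(s))\le C_Ak(j(s)+1),$$
which proves (A.7).

Consider the integrals against $dY$ of the bumps of one packet. Let $\mathcal L_s$ be the likelihood ratio of their active law to their passive law. We have $n_sp'^2\le3A^2K(s)p(s)$. By Lemma 3, under the passive law,
$$\log\mathbb E\mathcal L_s^2\le2\log\frac{A}{A-2}+6A^2\sum_{k\ge m(s),\ k\text{ even}}(5eA_0^2B_1^2)^k\,\Theta_k(s). \tag{A.8}$$
The first term accounts for the conditioning.

*Step 5: information along a branch.* We have $\Theta_k(s/2)\le2^{\nu-k}\Theta_k(s)\le\Theta_k(s)/2$. For fixed $k$ and $j$, the sum of $\Theta_k(s)$ over the scales with $j(s)\le j$ and $m(s)\le k$ is thus at most twice its largest term. By (A.7), it is at most $2C_Ak\eta^{2k}(j+1)$.

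Let $0<\delta<\log2$. Choosing first $A$ large and then $\eta$ small in (A.8), we obtain
$$\prod_{s:\ j(s)\le j}\mathbb E\mathcal L_s^2\le e^{\delta(j+1)}\qquad\text{for all }j\ge0. \tag{A.9}$$

Let $\mathbb P_*$ be the law of $Y$ when all packets that are not coarse are passive. For an interval $I$ of depth $i_0$, let $\mathbb P_I$ be the law of $Y$ under the prior conditioned on $x_0\in I$. The component of $Y$ orthogonal to the bumps of these packets is independent of their coordinates and has the same law in both cases. We may therefore ignore it.

For the coordinates of depth at most $j$, the likelihood ratio of $\mathbb P_I$ to $\mathbb P_*$ is the average over $x_0$ of the product of the ratios of the active packets. Under $\mathbb P_*$, these ratios are independent and have mean one. For two independent draws of $x_0$ in $I$, the last common interval has depth $i\ge i_0$ with probability $2^{-(i-i_0+1)}$. By (A.9), the second moment of the likelihood ratio is at most
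$$\sum_{i\ge i_0}2^{-(i-i_0+1)}e^{\delta(i+1)}=\frac{e^{\delta(i_0+1)}}{2-e^\delta}.$$
This bound does not depend on $j$, so by martingale convergence it holds for the full likelihood ratio. It tends to $1$ as $\delta\to0$.

Choose $i_0$ with $2^{-i_0}\le\varepsilon/2$. Then choose $\delta$ so that every $\mathbb P_I$ is within $\varepsilon/2$ of $\mathbb P_*$ in total variation. For any estimator $\tilde x$, the $2^{i_0}$ events $\{\operatorname{dist}(\tilde x,I)<3^{-i_0}\Delta/2\}$ are disjoint. One of them has $\mathbb P_*$-probability at most $\varepsilon/2$, and hence $\mathbb P_I$-probability at most $\varepsilon$. Therefore
$$\sup_{f\in\mathcal F}\mathbb P_f\big(|\tilde x-x_0|\ge3^{-i_0}\Delta/2\big)\ge1-\varepsilon .$$
Since $\Delta\asymp\rho_n$, the proof is complete. $\square$
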